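# Equilibrium and Sincerity in Approval Voting with Few Front-Runners

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who reads a poll usually attends to a few leading candidates. In Approval voting, the best-known heuristic of this kind is the Leader rule, which Lev, Meir, Obraztsova and Polukarov justified by a hierarchy of two pivot graphs. It is sincere and looks at only two candidates, but it has no equilibrium in an odd electorate without a Condorcet winner. We ask how many candidates voters must take seriously for an equilibrium to exist in every election.

We consider $n$ voters with strict preferences who all see the same poll. They regard ties among its top $T$ candidates as most likely, and ties between one of these and another candidate as less likely. Two front-runners do not guarantee an ordinal-dominance equilibrium, but seven do. If ballots must also be sincere, no constant is enough: when the number of candidates is unrestricted, the number of front-runners needed in the worst case is $\Theta(\log n)$. The lower bound holds for all epistemic models whose innermost pivot graph is nonempty and confined to the top $T$ candidates of the common poll.

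## 1 Introduction

A poll tells voters which contests matter, and their response determines the next poll. The poll is a credible prediction only if voters who believe it are content with the ballots that produce it. A basic question about any model of voter behavior is therefore whether such a poll exists.

Lev et al. (2019) describe a voter's reading of a poll by nested *pivot graphs*. An edge is a tie that she might decide, and ties in inner graphs are much more likely than the rest. This yields a partial order on ballots, called *ordinal dominance* (OD), and an equilibrium notion. For Approval voting, they show that the Leader rule (Laslier 2009) is ordinally dominant when the inner graph joins the leader to the runner-up and the outer graph joins the leader to everyone. However, with an odd number of voters, the Leader rule can be at rest only if the leader is a Condorcet winner.

**Voting with Several Front-Runners.** A natural response to a majority cycle is to be less sure who is leading. We replace the inner edge by a clique on the top $T$ candidates, and let the outer graph join each of them to everyone else. How large must $T$ be for an equilibrium to exist in every election? Does the answer change if ballots must be *sincere*, meaning that a voter who approves a candidate also approves all those she prefers to it?

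**Contribution.** We assume strict preferences, a common poll and a fixed tie-breaking order. Logarithms are to base 2.

We first show that **seven front-runners always suffice** when ballots are unrestricted, whereas two do not (Theorem 8 and Example 5).

Our main result is that **sincere equilibrium requires $\Theta(\log n)$ front-runners** in the worst case over elections with at most $n$ voters and any number of candidates. The threshold lies between $(1/8-o(1))\log n$ and $\lceil\log n\rceil+4$ (Corollary 12). For a given $T$, there is always a sincere profile in which less than a $15\cdot2^{-T}$ fraction of the ballots are dominated. In some elections a $2^{-O(T)}$ fraction is unavoidable (Theorems 9 and 10).

The lower bound uses only the fact that the innermost graph is nonempty and lies within the top $T$ candidates. Thus no sincere heuristic justified by such beliefs, with $T$ fixed, has an equilibrium in every election.

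**Related Work.** The closest work is that of Lev et al. (2019), who extend the local dominance model of Meir, Lev and Rosenschein (2014). Their results on reaching equilibrium concern Plurality and Veto. The idea that Approval voters adjust their ballots to distinguish between the top two candidates of a poll goes back to Brams and Fishburn (1983). Laslier (2009) derives the Leader rule and relates its equilibria to Condorcet winners, and Kloeckner (2020) shows that it can cycle even when a Condorcet winner exists. We know of no earlier bound on the number of front-runners that guarantees an equilibrium.

The voting equilibria of Myerson and Weber (1993) always exist, but they use cardinal utilities and mixed strategies, and they do not bound the number of candidates in contention. De Sinopoli, Dutta and Laslier (2006) exhibit a stable Approval equilibrium with an insincere ballot, while Endriss (2013) gives conditions under which a fully informed voter has no incentive to be insincere. In our model there are elections that have equilibria, none of which is sincere.

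Our positive results build on the study of Condorcet winning sets (Elkind, Lang and Saffidine 2015; Charikar et al. 2025). Theorem 8 uses a theorem of Song, Nguyen and Lin (2026). Theorem 9 adapts their method of sampling from a fixed point; see also Charikar, Ramakrishnan and Wang (2026). Those works limit the support of candidates outside a set. An equilibrium also requires every candidate inside the set to outscore them.

## 2 Model

There is a set $V$ of $n$ voters and a set $C$ of $m$ candidates. Voter $i$ has a strict linear order $\succ_i$ on $C$ and casts a ballot $a_i\in\{0,1\}^C$. The ballot is *sincere* if $x\succ_i y$ implies $a_i(x)\ge a_i(y)$. It *splits* a set $W\subseteq C$ if it approves some, but not all, members of $W$.

A profile produces the *poll* $s=\sum_i a_i$. We encode the tie-breaking order by distinct numbers $\varepsilon(c)\in(0,1)$, and rank candidates by $s(c)+\varepsilon(c)$. For $2\le T\le m$, the top $T$ candidates are the *front-runners*, and the others are *outsiders*.

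### 2.1 Ordinal dominance

An *epistemic model* maps each poll to nested graphs $H_1\subseteq\dots\subseteq H_k$ on $C$. We take as our definition the criterion that Lev et al. (2019, Algorithm 1) obtain under their sharp pivot property.

Let $\Delta=a'-a$. Ballot $a'$ *dominates $a$ at level $j$* for voter $i$ if $\Delta(x)\ge\Delta(y)$ for every edge $\{x,y\}$ of $H_j$ with $x\succ_i y$, and the inequality is strict for some edge. A ballot is *undominated* if no ballot dominates it at any level.

**Definition 1.** A profile is an *OD equilibrium* if every ballot is undominated given the poll that the profile produces. It is *sincere* if all its ballots are.

As in the Leader rule, all voters read the same poll. In the equilibrium definition of Lev et al., each voter first subtracts her own ballot, so voters may disagree about the front-runners when scores differ by at most one. Our results are for the common poll.

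### 2.2 Front-runner models

**Definition 2.** In the *front-runner model* $\mathcal H^T=(H_1,H_2)$, the graph $H_1$ consists of all edges between two front-runners. The graph $H_2$ consists of all edges that contain a front-runner.

The undominated ballots resemble the admissible strategies of Brams and Fishburn (1978).

**Lemma 1.** *Let $b$ and $w$ be a voter's best and worst front-runners. Under $\mathcal H^T$, her ballot is undominated if and only if it approves every $c\succeq b$ and no $c\preceq w$. In particular, a sincere ballot is undominated if and only if it splits the front-runners.*

*Proof.* If $b$ is not approved, then adding it dominates at level 1. If some $c\succ b$ is not approved, then adding it dominates at level 2, since all its neighbors are worse. The conditions involving $w$ are symmetric.

Conversely, let $a$ satisfy the conditions, and let $\Delta=a'-a$ satisfy the weak inequalities at some level. Both graphs contain the clique on the front-runners, and $\Delta(b)\le0\le\Delta(w)$. Hence $\Delta$ vanishes on all front-runners, which rules out domination at level 1.

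At level 2, consider an outsider $c$. If $c\succ b$, then $\Delta(c)\ge0$ and $a(c)=1$, so $\Delta(c)=0$. The case $c\prec w$ is symmetric. Otherwise $0=\Delta(b)\ge\Delta(c)\ge\Delta(w)=0$. Thus no inequality is strict. ∎

**Example 2.** Four voters rank $x\succ y\succ z$, three rank $y\succ z\succ x$, and two rank $z\succ x\succ y$. There is no Condorcet winner. The ballots $\{x\}$, $\{y\}$ and $\{z,x\}$, respectively, give scores $(6,3,2)$ and form a sincere OD equilibrium under $\mathcal H^2$. The Leader rule would make the second group add $z$, which would then overtake $y$.

Our lower bound applies to a wider class of beliefs.

**Definition 3.** An epistemic model is *$T$-focused* if, at every poll, $H_1$ has at least one edge and all its edges join two of the top $T$ candidates.

Such a model may depend on the voter and have any number of levels. Examples are $\mathcal H^T$ and the models that Lev et al. give for the Leader rule and the $T$-pragmatist.

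**Observation 3.** *In a $T$-focused model, every undominated ballot splits the top $T$ candidates.*

Indeed, if none of them is approved, then adding the best non-isolated vertex of $H_1$ dominates. If all are approved, then removing the worst non-isolated vertex dominates.

## 3 Equilibrium with Unrestricted Ballots

For a set $W$ of at least two candidates, consider the following heuristic: *approve all members of $W$ except the worst, and approve another candidate exactly when it is better than all of $W$.* Write $c\succ_i W$ for the latter condition. If all voters follow the heuristic, the scores are

$$
s_W(c)=\begin{cases}
|\{i: c\text{ is not the worst member of }W\text{ for }i\}| & \text{if } c\in W,\\
|\{i: c\succ_i W\}| & \text{if } c\notin W.
\end{cases}
$$

Call $W$ *stable* if $s_W(w)+\varepsilon(w)>s_W(c)+\varepsilon(c)$ for all $w\in W$ and $c\notin W$.

**Proposition 4.** *A set $W$ of size $T$ is the set of front-runners of an OD equilibrium under $\mathcal H^T$ if and only if it is stable. Every stable set other than $C$ extends to a stable set with one more member.*

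*Proof.* If $W$ is stable, the heuristic produces an equilibrium by Lemma 1. By the same lemma, in any equilibrium with front-runners $W$, members score at most $s_W$ and outsiders score at least $s_W$. So $W$ is stable.

For the second claim, add the outsider that maximizes $s_W+\varepsilon$. Its score and those of the old members do not decrease, and the remaining scores do not increase. ∎

**Example 5.** Two front-runners are not enough. We use a product of cycles, as in lower bounds for Condorcet winning sets (Elkind, Lang and Saffidine 2015; Charikar et al. 2025).

Let $V=C=\mathbb Z_3\times\mathbb Z_5$. Voter $(p,q)$ ranks the candidates $(x,y)$ lexicographically by $((x-p)\bmod 3,\ (y-q)\bmod 5)$, smallest first. For any pair $W$, the two members' scores $s_W$ sum to 15, so one is at most 7. If both members have first coordinate $x$, then 10 voters prefer $(x-1,0)$ to both. Otherwise we can write $W=\{(x,y),(x+1,y')\}$, and the 8 voters with $p\ne x+1$ and $q\ne y$ prefer $(x,y-1)$ to both. Hence no pair is stable.

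To construct stable sets we use the following result. Let $\alpha_k=\min_{t\in[0,1]}(1-t+t^k)$. Taking $t=0.63$ gives $\alpha_4<0.528$, and taking $t=2/3$ gives $\alpha_5<0.47$.

**Theorem 6** (Song, Nguyen and Lin 2026). *For every election with strict preferences and every $k\ge1$, there is a nonempty set $D$ of at most $k$ candidates such that $|\{i:c\succ_i D\}|\le\alpha_k n$ for every candidate $c$.*

Such a set need not be stable, since nearly all voters may agree on its worst member. We therefore apply the theorem only to candidates whose scores are already guaranteed to be high.

**Lemma 7.** *Let $|D|\ge2$ and $\theta\ge\alpha_kn$. If $s_D(d)>\theta$ for all $d\in D$, then there is a stable set of size at most $|D|+k$.*

*Proof.* Let $X=\{c\notin D:s_D(c)>\theta\}$. If $X$ is empty, then $D$ is stable. Otherwise, apply Theorem 6 to the election restricted to $X$, obtaining $D'\subseteq X$, and put $W=D\cup D'$.

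Every $w\in W$ has $s_W(w)\ge s_D(w)>\theta$. An outsider $c\in X$ has $s_W(c)\le|\{i:c\succ_i D'\}|\le\theta$. Any other outsider has $s_W(c)\le s_D(c)\le\theta$. ∎

**Theorem 8.** *If $7\le T\le m$, every election has an OD equilibrium under $\mathcal H^T$.*

*Proof.* By Proposition 4, it suffices to find a stable set of size at most 7.

Suppose there are two candidates, each preferred to the other by more than $0.47n$ voters. Then apply Lemma 7 to this pair, with $k=5$ and $\theta=0.47n$.

Otherwise, every pairwise contest is won with at least $0.53n$ votes. If the majority tournament has a directed triangle $D$, then $s_D(d)\ge0.53n$ for each $d\in D$. Apply Lemma 7 with $k=4$ and $\theta=0.528n$.

If there is no directed triangle, the tournament is transitive and has a Condorcet winner $x$. Let $y\ne x$ maximize $|\{i:y\succ_i x\}|+\varepsilon(y)$, and put $W=\{x,y\}$. Then $s_W(x)>n/2$ and $s_W(y)=|\{i:y\succ_i x\}|$. Every outsider has $s_W(c)\le|\{i:c\succ_i x\}|<n/2$. So $W$ is stable. ∎

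The equilibrium can be found in polynomial time, by trying all sets of size at most 7 and then extending a stable one.

## 4 Equilibrium with Sincere Ballots

The heuristic of Section 3 may approve a poor front-runner and skip a better outsider. A sincere voter can choose only a cutoff in her ranking. We place each cutoff at the median of a fractional set of front-runners, and then round that set.

**Theorem 9.** *For every election and every $2\le T\le m$, there is a sincere profile in which fewer than $15\cdot2^{-T}n$ ballots are dominated under $\mathcal H^T$. In particular, a sincere OD equilibrium exists if $T\ge\log n+4$.*

*Proof.* The claim is trivial for $T\le3$, so let $T\ge4$.

*A fractional equilibrium.* Let $Q=\{y\in[0,1]^C:\sum_c y(c)=T\}$. A cutoff $u_i\in[0,m]$ defines the fractional ballot

$$z_i(c)=\min\{1,\max\{0,\ u_i-\operatorname{rank}_i(c)+1\}\},$$

where the best candidate has rank 1. Put $\hat s=\sum_i z_i+\varepsilon$.

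Define a correspondence on $Q\times[0,m]^V$ by mapping $(y,u)$ to all pairs $(y',u')$ such that:

- $y'$ maximizes $y'\cdot\hat s$ over $Q$, where $\hat s$ is computed from $u$;
- for each $i$, the ballot $z_i'$ defined by $u_i'$ satisfies $z_i'\cdot y=T/2$.

As a function of $u_i'$, the product $z_i'\cdot y$ is continuous and nondecreasing from $0$ to $T$. The correspondence therefore has nonempty convex values, and its graph is closed by continuity. Kakutani's theorem gives a fixed point $(y,u)$.

Let $\lambda$ be the $T$-th largest entry of $\hat s$. By optimality, $y(c)=1$ when $\hat s(c)>\lambda$, and $y(c)=0$ when $\hat s(c)<\lambda$. Put $F=\{c:y(c)=1\}$ and $G=\{c:y(c)>0\}$, so that $|F|\le T\le|G|$.

Each voter $i$ has a marginal candidate $\mu_i$ such that $z_i=1$ on the set $A_i^+$ of better candidates and $z_i=0$ on the set $A_i^-$ of worse ones. Since $z_i\cdot y=T/2$ and $y(\mu_i)\le1$, both sets have $y$-mass at least $T/2-1$.

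*Rounding the ballots.* Take any $W$ of size $T$ with $F\subseteq W\subseteq G$. Let voter $i$ approve $A_i^+$, and approve $\mu_i$ exactly when $\mu_i\in W$. These ballots are sincere. They round $z_i$ up on $W$ and down elsewhere, so their poll satisfies

$$s(w)+\varepsilon(w)\ge\lambda\ge s(c)+\varepsilon(c)\qquad(w\in W,\ c\notin W).$$

The two outer expressions are never equal. Hence $W$ is the set of front-runners. By Lemma 1, ballot $i$ is undominated if $W$ meets both $A_i^+$ and $A_i^-$.

*Choosing $W$.* Let $k=T-|F|$. Start with $F$, add $k$ independent draws from the distribution $y/k$ on $C\setminus F$, and fill any remaining places from $G$.

Consider a set $A$ with $y(A)\ge T/2-1$. If it meets $F$, then it meets $W$. Otherwise $0<y(A)\le k$, and $W$ misses $A$ with probability at most

$$\Big(1-\frac{y(A)}k\Big)^k\le\Big(1-\frac{y(A)}T\Big)^T\le\Big(\frac12+\frac1T\Big)^T<e^2\,2^{-T}.$$

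The expected number of dominated ballots is thus less than $2e^2\,2^{-T}n<15\cdot2^{-T}n$. ∎

## 5 Elections without Sincere Equilibria

We now show that exponential decay in $T$ is the best possible.

**Theorem 10.** *For every $T\ge2$ there are elections, with arbitrarily many voters, in which every sincere profile has at least a $2^{-4T-O(\log^2T)}$ fraction of ballots that fail to split the top $T$ candidates. This holds for every tie-breaking order, and one such election has at most $2^{8T+O(\log^2T)}$ voters. These elections have no sincere OD equilibrium when all voters have $T$-focused models.*

The candidates will be ways of dividing a budget among the voters, as in the classical divide-the-dollar game. We add an overhead that depends on which voters are paid. Sincere cutoffs act as prices for approvals. If every voter splits the front-runners, we regroup their supporters so that each voter is paid equally often but the overhead falls. The savings then buy enough approvals to overtake a front-runner.

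### 5.1 The overhead

Let $(S_1,\dots,S_T)$ be a tuple of subsets of a finite set $U$, with repetitions allowed. It is *splitting* if every element of $U$ lies in some, but not all, of the $S_t$. A *regrouping* of the tuple is a random set $R\subseteq U$ with

$$\Pr[u\in R]=\frac{|\{t:u\in S_t\}|}T\qquad\text{for every }u\in U.$$

Given $h:2^U\to\mathbb R$, the tuple is *improvable* if some regrouping satisfies $\mathbb E\,h(R)\le\frac1T\sum_th(S_t)-1$. We call $h$ *$\Lambda$-Lipschitz* if adding one element changes it by at most $\Lambda$ in absolute value.

**Lemma 11.** *Let $T\ge2$, $L=\lfloor\log T\rfloor+1$ and $\Lambda=(2T^3+1)^L$. There are a nonempty set $U$ with $|U|\le2T\cdot16^T$ and a $\Lambda$-Lipschitz function $h$ on $2^U$ for which every splitting $T$-tuple is improvable.*

*Proof.* Put $\beta=2T^2$ and $\gamma=\beta T+1$. For $\ell=L,L-1,\dots,0$ we construct a set $U_\ell$, a function $h_\ell$, and a family of *marked* subsets of $U_\ell$, with the following property.

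> $(*_\ell)$ Every splitting $T$-tuple that is not improvable has more than $T/2^\ell$ marked members and at least one unmarked member.

Members are counted with multiplicity. No tuple has more than $T$ marked members, so $(*_0)$ says that every splitting tuple is improvable.

Let $U_L$ be a singleton, let $h_L=0$, and mark only $U_L$ itself. Since $T/2^L<1$, property $(*_L)$ holds.

*From $\ell$ to $\ell-1$.* Let $r=\lfloor T/2^{\ell-1}\rfloor$, and let $P$ be the set of nonzero vectors of $\mathbb F_2^{\,r\ell+1}$. A *kernel* is a set $P\cap\ker A$, where $A:\mathbb F_2^{\,r\ell+1}\to\mathbb F_2^{\,\ell}$ is linear. We use two facts:

1. Any $r$ or fewer kernels share a point of $P$, by counting dimensions.
2. For a uniformly random $A$, each point of $P$ lies in the kernel with probability $2^{-\ell}$.

Set $U_{\ell-1}=P\times U_\ell$. For $S\subseteq U_{\ell-1}$, let $S^p=\{u:(p,u)\in S\}$ be its slice at $p$, and let $K(S)=\{p:S^p\text{ is marked}\}$. Define

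$$
g(S)=\begin{cases}
0&\text{if }K(S)=P,\\
1&\text{if }K(S)\ne P\text{ and }K(S)\text{ contains a kernel},\\
T&\text{otherwise,}
\end{cases}
$$

$$h_{\ell-1}(S)=\gamma\sum_{p\in P}h_\ell(S^p)+\beta\,g(S).$$

Mark $S$ exactly when $K(S)\ne P$.

Let $(S_1,\dots,S_T)$ be splitting and not improvable for $h_{\ell-1}$. We verify $(*_{\ell-1})$ in three steps.

*Step 1: no slice is improvable.* For each $p$, the tuple $(S_1^p,\dots,S_T^p)$ is splitting. Suppose it is improvable. Choose $S_t$ uniformly, and replace its slice at $p$ by the improving regrouping. The result is a regrouping of the whole tuple, and the expectation of $h_{\ell-1}$ falls by at least $\gamma-\beta T=1$. This is a contradiction.

So $(*_\ell)$ applies to every slice. Let $\pi_p$ be the fraction of indices $t$ for which $S_t^p$ is marked. Then $2^{-\ell}<\pi_p<1$. Since $T\pi_p$ is an integer and $2^\ell\le2T$,

$$\pi_p\ge2^{-\ell}+\frac1{T2^\ell}\ge2^{-\ell}+\frac1\beta .$$

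*Step 2: the average of $g$ is less than 1.* Let $K_0$ be $P$ with probability $1/\beta$, and otherwise the kernel of a uniformly random map. By Fact 2, $\Pr[p\in K_0]\le\pi_p$. Add missing points independently, with suitable probabilities, to obtain a random $K\supseteq K_0$ with $\Pr[p\in K]=\pi_p$ for all $p$.

Given $K$, choose $R^p$ uniformly among the marked members of $(S_1^p,\dots,S_T^p)$ if $p\in K$, and among the unmarked members otherwise. Unconditionally, $R^p$ is a uniform member of this tuple. The set $R$ with these slices is therefore a regrouping, and it preserves the expectation of every term $h_\ell(S^p)$.

Moreover $K(R)=K$. So $g(R)\le1$ always, and $g(R)=0$ with probability at least $1/\beta$. Thus $\beta\,\mathbb E\,g(R)\le\beta-1$. Since the tuple is not improvable, $\sum_tg(S_t)<T$.

*Step 3: counting marked members.* By Step 2, every $K(S_t)$ contains a kernel. Also, some $S_t$ has $g(S_t)=0$ and is unmarked. Suppose at most $r$ members are marked. By Fact 1, their sets $K(S_t)$ share a point $p$, and all other members have $K(S_t)=P$. Then $\pi_p=1$, contradicting Step 1. Hence at least $r+1>T/2^{\ell-1}$ members are marked, which proves $(*_{\ell-1})$.

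Finally, take $U=U_0$ and $h=h_0$. Since $\sum_{\ell\ge1}\ell/2^{\ell-1}=4$,

$$|U|\le\prod_{\ell=1}^L2^{\ell T/2^{\ell-1}+1}\le2^{4T+L}\le2T\cdot16^T.$$

Adding an element changes only one slice. So if $h_\ell$ is $\Lambda_\ell$-Lipschitz, we may take $\Lambda_{\ell-1}=\gamma\Lambda_\ell+\beta T=\gamma(\Lambda_\ell+1)-1$. Starting from $\Lambda_L=0$ gives $\Lambda_0=\gamma^L-1<\Lambda$. ∎

### 5.2 The election

Take $U$, $h$ and $\Lambda$ from Lemma 11, and let $N=|U|$. Fix any integer

$$M\ge M_0:=96\,\Lambda T^3(N+T).$$

The voters form $M$ *districts*, each a copy of $U$, so $n=MN$. For $S\subseteq V$, let $S^k$ be its part in district $k$. Define

$$\Phi(S)=\sum_{k=1}^M\big(h(S^k)-h(\emptyset)+\Lambda|S^k|\big).$$

Then $\Phi(\emptyset)=0$, and adding a voter increases $\Phi$ by an amount in $[0,2\Lambda]$.

Let $\delta=1/(8N)$ and $B=4\Lambda Tn$. The candidates are all vectors $x\in\{0,\delta,2\delta,\dots\}^V$ with

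$$\sum_{i\in V}x(i)+\Phi(\operatorname{supp}x)\le B.$$

This set is finite. It contains $\{0,\delta\}^V$, so it has more than $T$ members. Voter $i$ prefers a larger payment $x(i)$, and ranks candidates with equal payments in an arbitrary strict order.

*Proof of Theorem 10.* Fix a sincere profile with front-runners $w_1,\dots,w_T$. Let $S_t$ be the set of voters who approve $w_t$, and let $\sigma=\frac1T\sum_t|S_t|$. Let $Y$ be the set of voters who do not split the front-runners. Assume for contradiction that

$$|Y|\le\frac M{16\Lambda}.\tag{1}$$

We will find $T$ candidates that each score more than $\sigma$. This is impossible, since $\sigma$ is the average of the top $T$ scores.

*Prices.* Put $V^+=\bigcup_tS_t$. For $i\in V^+$ and $S\subseteq V^+$, define

$$p_i=\delta+\min\{w_t(i):i\in S_t\},\qquad \operatorname{cost}(S)=\sum_{i\in S}p_i+\Phi(S).$$

The cost is nonnegative, monotone, and additive over districts. If $\operatorname{cost}(S)\le B$, then paying $p_i$ to each $i\in S$ and nothing to the others defines a candidate with support $S$. Every $i\in S$ prefers it to a candidate she approves. By sincerity, its score is at least $|S|$.

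Let $Z=\{i\in V^+\setminus Y:p_i=\delta\}$ and $z=|Z|$. Every $i\in S_t\cup Z$ has $p_i\le w_t(i)+\delta$. A voter in $S_t$ with $w_t(i)=0$ has $p_i=\delta$, so $S_t\cup Z\subseteq\operatorname{supp}w_t\cup Y\cup Z$. Using $\delta n=M/8$ and (1), we get

$$\operatorname{cost}(S_t)\le\operatorname{cost}(S_t\cup Z)\le B+\delta n+2\Lambda(|Y|+z)\le B+\frac M4+2\Lambda z.\tag{2}$$

*A better random coalition.* We mix four subsets of $V^+$, the first two of them random.

The first is $R_1=S_t\cup Z$ for a uniform $t$. Every voter in $Z$ is missing from some $S_t$, so $\mathbb E|R_1|\ge\sigma+z/T$.

The second, $R_2$, is built district by district. At least $15M/16$ districts contain no voter of $Y$. In each of them the tuple $(S_1^k,\dots,S_T^k)$ is splitting, and we use the regrouping from Lemma 11. In the other districts we use $S_t^k$ for a uniform $t$. Each voter's probability of inclusion is preserved. So $\mathbb E|R_2|=\sigma$, and the expected cost is at least $15M/16$ below the average cost of the $S_t$.

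The third set is $\emptyset$, and the fourth is $V^+$. Every voter outside $Y$ lies in $V^+$ and is missing from some $S_t$, so $|V^+|-\sigma\ge(n-|Y|)/T\ge n/(2T)$. Also $\operatorname{cost}(V^+)\le TB+\delta n+2\Lambda n\le(T+1)B$.

The table collects these bounds, using (2), and assigns a weight to each set.

| Set | Weight | Expected size minus $\sigma$, at least | Expected cost minus $B$, at most |
|---|---|---|---|
| $R_1$ | $1$ | $z/T$ | $M/4+2\Lambda z$ |
| $R_2$ | $1$ | $0$ | $M/4+2\Lambda z-15M/16$ |
| $\emptyset$ | $z/(Tn)$ | $-n$ | $-B$ |
| $V^+$ | $M/(4TB)$ | $n/(2T)$ | $TB$ |

Since $B=4\Lambda Tn$, the terms in $z$ cancel in both weighted sums. The size column sums to $M/(32\Lambda T^3)$, and the cost column to $-3M/16$. The weights total at most 3. Choosing a row with probability proportional to its weight thus gives a random $R\subseteq V^+$ with

$$\mathbb E\operatorname{cost}(R)\le B,\qquad \mathbb E|R|\ge\sigma+\frac M{96\Lambda T^3}\ge\sigma+N+T.$$

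*Rounding.* Consider the linear program that chooses, for each district, a distribution over subsets of its voters in $V^+$. It maximizes total expected size subject to total expected cost at most $B$. The district marginals of $R$ show that its value is at least $\sigma+N+T$.

Apart from nonnegativity, the program has $M+1$ constraints. An optimal vertex therefore has at most $M+1$ positive variables, so it is deterministic in all but at most one district. Use the empty set in that district. We obtain $S\subseteq V^+$ with $\operatorname{cost}(S)\le B$ and $|S|\ge\sigma+T$.

Deleting $0,1,\dots,T-1$ voters from $S$ gives $T$ distinct candidates, each with score at least $\sigma+1$. This is the desired contradiction.

Hence (1) fails, and $|Y|/n>1/(16\Lambda N)$. We have $\Lambda=2^{O(\log^2T)}$ and $N\le2T\cdot16^T$, which gives the stated fraction. Taking $M=M_0$ gives $n\le2^{8T+O(\log^2T)}$. The last assertion of the theorem follows from Observation 3. ∎

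### 5.3 Consequences

Let $\tau(n)$ be the least $T\ge2$ such that every election with at most $n$ voters and at least $T$ candidates has a sincere OD equilibrium under $\mathcal H^T$. Theorems 9 and 10 determine its order of growth.

**Corollary 12.** $\ (1/8-o(1))\log n\le\tau(n)\le\lceil\log n\rceil+4.$

Combining Theorems 8 and 10 shows that equilibrium can force insincerity.

**Corollary 13.** *For every $T\ge7$ there is an election that has an OD equilibrium under $\mathcal H^T$, and in which every such equilibrium contains an insincere ballot.*

Lemma 11 also has a geometric meaning. Call a simplex of a triangulation of the cube *interior* if it lies in no facet of the cube.

**Corollary 14.** *Every triangulation of $[0,1]^d$ without new vertices has an interior simplex with at most $\log d+2$ vertices. Some such triangulation has no interior simplex with fewer than $(1/4-o(1))\log d$ vertices.*

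*Proof.* Identify vertices with subsets of the coordinates. A simplex is interior exactly when its vertices form a splitting tuple.

Take a simplex that contains the center, and draw $T$ of its vertices independently according to the center's barycentric coordinates. They fail to be splitting with probability at most $2d\,2^{-T}$. This is less than 1 for $T=\lfloor\log d\rfloor+2$.

For the second claim, let $T$ be largest with $2T\cdot16^T\le d$. Take $h$ from Lemma 11, extended to ignore any extra coordinates, so that every splitting $T$-tuple is still improvable. Consider the regular subdivision with heights $h$. For each cell, some affine function equals $h$ on the cell's vertices and is at most $h$ on all other vertices. Regrouping preserves the expectation of affine functions, so no tuple within a cell is improvable. Hence no $T$ or fewer vertices of a cell are splitting. Any triangulation that refines the subdivision without new vertices is as required. ∎

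## 6 Discussion and Future Directions

In the front-runner model with a common poll, a little doubt about the leader removes the obstacle that majority cycles pose to equilibrium. Seven front-runners are enough, however large the election. Sincerity changes the answer, even though every voter has a sincere undominated ballot at every poll. The difficulty is in choosing these ballots so that together they reproduce the front-runners, and in the worst case this takes logarithmically many of them.

Two constants remain open. The least $T$ that guarantees an unrestricted equilibrium lies between 3 and 7, and our bounds on $\tau(n)$ differ asymptotically by a factor of 8. Moreover, the elections of Theorem 10 have exponentially many candidates in the number of voters. It would be useful to determine the sincere threshold as a function of $m$, and for restricted preferences such as low-dimensional spatial ones.

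Finally, Theorem 9 rests on a fixed-point argument. We do not know whether its sincere equilibria can be computed in polynomial time, or reached by a natural sequence of ordinal-dominance moves.
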